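# Dimension reduction and computational complexity in Bayesian robustness analysis for hierarchical mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the prior on the mixing distribution of a hierarchical mixture model is known only through generalized moment conditions. Under semicontinuity, boundedness and tightness assumptions, the largest posterior expectation of a functional is known to be the value of a linear semi-infinite program with one constraint for each mixing distribution. We show that, when the functional and the moment functions are linear in the mixing distribution, these constraints can be replaced exactly by those of the two-point distributions and a one-parameter family of conditions on single latent points, whatever the sample size. The reduction extends to piecewise affine problems. It needs none of the assumptions above, once the mixing distributions that are atoms of no admissible prior are discarded. For linear problems with a finite latent space, a positive kernel and a functional with values in $[0,1]$, we obtain an algorithm with additive error $\varepsilon$ whose running time is polynomial in the input length and $1/\varepsilon$. Polynomial dependence on $\log(1/\varepsilon)$ is impossible unless P = NP.

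**Keywords** Global robustness · Mixing distribution · Generalized moment class · Semi-infinite programming · Approximation scheme

## 1 Introduction

A global robustness analysis reports the range of a posterior expectation as the prior varies in a class $\Gamma$. When $\Gamma$ is defined by finitely many generalized moment conditions, this range can be found by searching among discrete priors (Betrò et al. 1994) or by linear semi-infinite programming (LSIP), with one constraint for each value of the parameter (Betrò and Guglielmi 2000).

Betrò, Bodini and Guglielmi (2006, Theorem 4.1) carried the second approach over to hierarchical mixtures, under seven conditions I1–I7. Here the parameter is a mixing distribution, so that the constraints are indexed by an infinite-dimensional set. Those authors pointed out that a finite approximation is needed, and did not pursue it.

Other work leaves this difficulty in place. Interior-point conditions can replace the topological ones (Shapiro 2001; van Eekelen 2024), but the resulting program has the same index set. Cutting plane methods (Betrò 2009) have to search that set for violated constraints. The fixed-point description of extremal priors by Salako and Muhammad (2026) concerns finite-dimensional parameters. Closest to our problem is the nested reduction of Owhadi et al. (2015) for optimization over measures on measures. In a mixture model, an argument of that type leads to a nonconvex search over mixing distributions whose number of atoms grows with the sample size $r$, and Example 1 below shows that this growth cannot be avoided. Approximation schemes for products of linear forms, such as that of Mittal and Schulz (2013), require a fixed number of factors, whereas the likelihood has $r$.

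In this paper we use the product form of the likelihood to reduce the dual problem instead. The main result, Theorem 4.1, dispenses with I1–I7 and has an attained minimum. Wherever the problem is affine on a convex set of mixing distributions, it keeps only conditions on the vertices and edges of that set. For linear problems these involve at most two latent points, regardless of $r$ and of the number of moment conditions (Corollary 4.1). If, in addition, the latent space is finite and the kernel is positive, a fully polynomial approximation scheme follows, while computation to exponential precision is NP-hard (Theorem 4.2).

Several ideas are borrowed. The removal of I1–I7 is a classical facial reduction (Kemperman 1968; Borwein and Wolkowicz 1981), and we claim no novelty for that step. Lemma 3.1 adapts the edge property of reverse convex programs (Hillestad and Jacobsen 1980), which also lies behind the two-state signals of Anunrojwong et al. (2024). Lemma 3.2 is related to the gradient condition of Lindsay (1983), and the hardness proof builds on Pardalos and Vavasis (1991) and Matsui (1996). What is new, to our knowledge, is the exact description in Theorem 3.1 of the affine majorants of a signed likelihood, together with its consequences for robustness.

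The problem is set out in Sect. 2. Section 3 contains the convex analysis, which is applied in Sect. 4. Two examples are given in Sect. 5.

## 2 The problem

Let $\mathcal Y$ be a Borel subset of $\mathbb R^n$, and let $\mathcal S$ be a subset of the space $\mathcal P(\mathcal Y)$ of probability measures on it. A mixing distribution $\pi\in\mathcal S$ is drawn from a prior $q$. Given $\pi$, the latent variables $Y_1,\dots,Y_r$ are i.i.d. with law $\pi$. Given these, the observations are independent with densities $k(\cdot;Y_i)$. For a sample $x_1,\dots,x_r$, $r\ge1$, put

$$k_i(y)=k(x_i;y),\qquad p_i(\pi)=\int k_i\,d\pi,\qquad l(\pi)=\prod_{i=1}^r p_i(\pi).$$

We assume that the $p_i$ are finite on $\mathcal S$. Given Borel functions $g:\mathcal S\to\mathbb R$ and $f=(f_1,\dots,f_m):\mathcal S\to\mathbb R^m$, define

$$\Gamma=\Big\{q\in\mathcal P(\mathcal S): f \text{ is } q\text{-integrable and } \int f\,dq\le0\Big\},\tag{1}$$

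$$U=\sup_{q\in\Gamma}\frac{\int gl\,dq}{\int l\,dq}.\tag{2}$$

Vector inequalities are componentwise, and the moment bounds have been absorbed into $f$. The supremum is over those $q$ for which $0<\int l\,dq<\infty$ and $gl$ is integrable, and we assume that there is at least one. The lower end of the range is obtained by changing the sign of $g$.

The theorem of Betrò et al. (2006) states that, under I1–I7, the supremum is attained and

$$U=\inf\big\{\beta_0:\ \beta\in\mathbb R^m_+,\ \ \beta\cdot f(\pi)\ge(g(\pi)-\beta_0)\,l(\pi)\ \ \forall\pi\in\mathcal S\big\}.\tag{3}$$

Conditions I1–I5 ask that each $f_j$ be lower semicontinuous and bounded below, $l$ continuous and bounded, $g$ upper semicontinuous, and $gl$ bounded above. Conditions I6–I7 are growth conditions that provide bounded mass and tightness.

We shall often use the theorem of Richter (1957): *the integral of an integrable $\mathbb R^D$-valued function with respect to a probability measure equals its integral with respect to some finitely supported probability measure.* In particular, finitely supported priors suffice in Eq. (2).

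We speak of the *linear case* when

$$g(\pi)=\int\gamma\,d\pi,\qquad f(\pi)=\int z\,d\pi,\tag{4}$$

for Borel functions $\gamma$ and $z=(z_1,\dots,z_m)$, and $\mathcal S$ consists of all $\pi$ under which $\gamma$, $z$ and the $k_i$ are integrable. This covers predictive densities and probabilities, under bounds on quantiles or moments of the marginal law of an observation or a latent variable.

To treat other problems at the same time we need three definitions. A polytope is the convex hull of finitely many points.

- A pair $V\subset E$ of subsets of a convex set $C$ is a *frame* for a finite list of affine functions if the following holds. For every $\pi\in C$ there is a polytope $P\subset C$, with vertices in $V$ and edges contained in $E$, at some point of which all these functions take the same values as at $\pi$.
- A *cell* is a convex set $C\subset\mathcal S$ on which $f$ is affine, equipped with an affine function $g_C\le g$ and a frame $(V_C,E_C)$ for $p_1,\dots,p_r,f,g_C$.
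- A family of cells is a *cover* if every $\pi\in\mathcal S$ belongs to a cell with $g_C(\pi)=g(\pi)$.

Every problem has the cover by singletons, which gives no reduction. The following covers are more useful.

- In the linear case $\mathcal S$ is a single cell. By Richter's theorem, $V_C$ can be taken to be the point masses and $E_C$ the measures with at most two atoms.
- Let $\mathcal S$ and $f$ be as in the linear case and let $g=I_{\mathcal S_1}$, with $\mathcal S_1$ convex. Two cells suffice: $\mathcal S$, with $g_C=0$ and the preceding frame, and $\mathcal S_1$, with $g_C=1$ and any frame, for instance $V_C=E_C=\mathcal S_1$.
- Add to $g$ and $f$ in Eq. (4) arbitrary Borel functions of $\int w\,d\pi$, where $w:\mathcal Y\to\mathbb R^d$ is also required to be integrable. This allows, for example, variances and tail probabilities of $\pi(A)$. Take the level sets of $\int w\,d\pi$ as cells, with $V_C$ and $E_C$ formed by their elements with at most $d+1$ and $d+2$ atoms. Indeed, the elements of a cell supported on a given finite set form a polytope, in which a measure with $j$ atoms is relatively interior to a face of dimension at least $j-d-1$.

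## 3 Some theory on products of affine functions

Let $C$ be a convex subset of a real vector space. Let $L,G,p_1,\dots,p_r$ be real affine functions on $C$, with $p_i\ge0$, and put

$$l=\prod_{i=1}^r p_i,\qquad F=Gl,\qquad \mathcal A=\{a\in(0,\infty)^{r+1}:a_0a_1\cdots a_r\ge1\}.$$

We want to decide whether $L\ge F$ on $C$. The points where $F\le0$ and those where $F>0$ call for different arguments. The *skeleton* of a polytope is the union of its vertices and edges, and AM–GM is the inequality between the arithmetic and geometric means.

**Lemma 3.1** *Let $P\subset C$ be a polytope and let $\pi\in P$ satisfy $F(\pi)\le0$. Then $\pi$ is a finite convex combination $\sum w_h\pi_h$ of points of the skeleton of $P$ such that $F(\pi_h)\le0$ for all $h$ and $\sum w_hF(\pi_h)\ge F(\pi)$.*

*Proof* If $l(\pi)=0$, some $p_i$ vanishes at $\pi$. Then $\pi$ is a convex combination of vertices at which $p_i=0$, and we are done. Otherwise $G(\pi)\le0$. Put $c=l(\pi)$ and consider the compact set

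$$R=\{\rho\in P:G(\rho)\le0,\ l(\rho)\le c\}.$$

The point $\pi$ is a finite convex combination of extreme points of the convex hull of $R$, and these belong to $R$. Let $\rho$ be one of them.

Suppose that $G(\rho)<0$. We claim that $\rho$ is in the skeleton. If not, it is relatively interior to a face of dimension at least two. Hence any given affine function $T$ is constant on some nondegenerate segment in $P$ centered at $\rho$, and we may shorten the segment so that $G<0$ on it. If $l(\rho)>0$, choose $T=\sum_ip_i/p_i(\rho)$; then $l\le l(\rho)$ on the segment by AM–GM. If $l(\rho)=0$, choose for $T$ a factor $p_i$ vanishing at $\rho$; then $l=0$ on the segment. In both cases the segment lies in $R$, which contradicts extremality.

If instead $G(\rho)=0$, write $\rho$ as a convex combination of vertices of $P\cap\{G=0\}$. These are in the skeleton of $P$, by the same argument with $T=G$.

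All the points $\pi_h$ so obtained satisfy $0\ge F(\pi_h)\ge cG(\pi_h)$. Averaging gives $\sum w_hF(\pi_h)\ge cG(\pi)=F(\pi)$. ∎

**Lemma 3.2** *Suppose that $L\ge F$ on $C$ and that $F$ is positive somewhere. Then for every $s>0$ there is $a\in\mathcal A$ such that, on $C$,*

$$L\ \ge\ a_0G+s\sum_{i=1}^r(a_ip_i-1).\tag{5}$$

*Proof* Put $u(\pi)=(G(\pi)/s,p_1(\pi),\dots,p_r(\pi))$. The function $\varphi(u)=(r+1)(u_0\cdots u_r)^{1/(r+1)}$ is concave and positively homogeneous on the open positive orthant. Therefore

$$O=\{(u,\lambda):u>0,\ \lambda<\varphi(u)\}$$

is an open convex cone. If $u(\pi)>0$, AM–GM applied to $F(\pi)/s$ and $r$ ones gives

$$\varphi(u(\pi))\le r+F(\pi)/s\le r+L(\pi)/s.$$

So $O$ does not meet the convex set $Z=\{(u(\pi),r+L(\pi)/s):\pi\in C\}$. By separation, there is a linear form $a\cdot u-b\lambda$ that is positive on $O$ and nonpositive on $Z$.

Letting $\lambda\to-\infty$ shows that $b\ge0$. Since $u(\pi)>0$ for some $\pi$, we cannot have $b=0$, and we normalize $b=1$. Then $a\cdot u\ge\varphi(u)$ for all $u>0$. Letting $u_i\to\infty$ with the other coordinates fixed gives $a_i>0$, and the choice $u_i=1/a_i$ gives $a\in\mathcal A$. Nonpositivity on $Z$ is Eq. (5). ∎

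**Theorem 3.1** *Let $(V,E)$ be a frame for $L,G,p_1,\dots,p_r$. Then $L\ge F$ on $C$ if, and only if, both of the following hold:*

- *H1: $L\ge F$ at every point of $E$ where $F\le0$.*
- *H2: either $F\le0$ on $C$, or for every $s>0$ there is $a\in\mathcal A$ for which Eq. (5) holds on $V$.*

*Proof* Necessity follows from Lemma 3.2. For sufficiency, it is enough to consider a point $\pi$ of a polytope $P$ with vertices in $V$ and edges in $E$. If $F(\pi)\le0$, Lemma 3.1 and H1 give

$$L(\pi)=\sum w_hL(\pi_h)\ge\sum w_hF(\pi_h)\ge F(\pi).$$

Let $F(\pi)>0$. Being affine, Eq. (5) extends from the vertices to $P$. Applying AM–GM to $a_0G/s,a_1p_1,\dots,a_rp_r$, we get

$$L(\pi)\ge s\Big[(r+1)\Big(\frac{F(\pi)}s\Big)^{1/(r+1)}-r\Big]\ge s\Big[1+\log\frac{F(\pi)}s\Big].\tag{6}$$

Now take $s=F(\pi)$. ∎

## 4 Reducing and solving nonparametric robustness problems

We return to the notation of Sect. 2. Without assumptions, Eq. (3) can fail. For instance, take $\mathcal Y=[0,1]$, $k_i=1$, $z(y)=y$ and $\gamma=I_{(0,1]}$; its two sides are then 0 and 1. The remedy is to discard the mixing distributions that the moment conditions exclude.

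Let $K$ be the convex cone of all $v\in\mathbb R^m$ such that $v\ge\int f\,d\mu$ for some finitely supported measure $\mu\ge0$ on $\mathcal S$. With $e_j$ the $j$th unit vector, put

$$\Lambda=K\cap(-K),\qquad \mathcal S_0=f^{-1}(\Lambda),\qquad B=\{\beta\in\mathbb R^m:\beta_j\ge0\text{ whenever }e_j\in\Lambda\}.$$

By Richter's theorem, $\mathcal S_0$ is the set of atoms of priors in $\Gamma$. If some prior satisfies all the inequalities in Eq. (1) strictly, then $K=\mathbb R^m$, so that $\mathcal S_0=\mathcal S$ and $B=\mathbb R^m_+$. In general $\Lambda$ is a subspace, and the identity $-v=v'-(v+v')$ shows that

$$v,v'\in K,\quad v+v'\in\Lambda\quad\Longrightarrow\quad v,v'\in\Lambda.\tag{7}$$

Given a cover, consider the following conditions on $(\beta_0,\beta)$.

- J1: for every cell $C$, the inequality $\beta\cdot f\ge(g_C-\beta_0)l$ holds at all points of $E_C\cap\mathcal S_0$ where its right-hand side is nonpositive.
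- J2: for every cell $C$ such that $(g_C-\beta_0)l$ is positive somewhere on $C\cap\mathcal S_0$, and every $s>0$, there is $a\in\mathcal A$ such that
$$\beta\cdot f\ge a_0(g_C-\beta_0)+s\sum_{i=1}^r(a_ip_i-1)\quad\text{on }V_C\cap\mathcal S_0.$$

**Theorem 4.1** *For every problem of the form (1)–(2) and every cover,*

$$U=\inf\{\beta_0\in\mathbb R:\text{ J1 and J2 hold for some }\beta\in B\},$$

*and the infimum is attained if $U<\infty$. Whenever Eq. (3) holds, in particular under I1–I7, the identity also holds with $\mathcal S$ and $\mathbb R^m_+$ in place of $\mathcal S_0$ and $B$, possibly without attainment.*

*Proof* By Lemma A.1 in Appendix A, $U\le\beta_0$ if, and only if, some $\beta\in B$ satisfies $\beta\cdot f\ge(g-\beta_0)l$ on $\mathcal S_0$. By the definition of a cover, this inequality is equivalent to

$$\beta\cdot f\ge(g_C-\beta_0)l\quad\text{on }C\cap\mathcal S_0,\ \text{ for every cell }C.$$

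Each set $C\cap\mathcal S_0$ is convex. By Eq. (7), $P\cap\mathcal S_0$ is a face of $P$ for every polytope $P\subset C$, so its vertices and edges are vertices and edges of $P$. Moreover, membership in $\mathcal S_0$ depends only on the value of $f$. Hence $(V_C\cap\mathcal S_0,E_C\cap\mathcal S_0)$ is a frame on $C\cap\mathcal S_0$, and Theorem 3.1 applies with $L=\beta\cdot f$ and $G=g_C-\beta_0$. For the last assertion, start from Eq. (3) and apply Theorem 3.1 on $C$ itself. ∎

In the linear case put $\mathcal Y_0=z^{-1}(\Lambda)$ and $\bar\gamma=\sup_{\mathcal Y_0}\gamma$.

**Corollary 4.1** *In the linear case $U\le\bar\gamma$. For $\beta_0<\bar\gamma$, we have $U\le\beta_0$ if, and only if, there is $\beta\in B$ such that*

$$\beta\cdot f(\pi)\ge(g(\pi)-\beta_0)\,l(\pi)\quad\text{for all }\pi=u\delta_y+(1-u)\delta_{y'},\ \ y,y'\in\mathcal Y_0,\ u\in[0,1],\tag{8}$$

*and such that for every $s>0$ some $a\in\mathcal A$ satisfies*

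$$\beta\cdot z(y)\ge a_0(\gamma(y)-\beta_0)+s\sum_{i=1}^r\big(a_ik(x_i;y)-1\big)\quad\text{for all }y\in\mathcal Y_0.\tag{9}$$

*Proof* By Eq. (7), a finitely supported $\pi$ is in $\mathcal S_0$ exactly when its atoms are in $\mathcal Y_0$. Richter's theorem then gives $g\le\bar\gamma$ on $\mathcal S_0$, whence $U\le\bar\gamma$.

Some finitely supported prior in $\Gamma$ has $\int l\,dq>0$, so $l(\pi_1)>0$ for some $\pi_1\in\mathcal S_0$. If $y\in\mathcal Y_0$ and $\gamma(y)>\beta_0$, then $(g-\beta_0)l$ is positive at $(1-u)\delta_y+u\pi_1$ for small $u>0$. Thus J2 is exactly condition (9). Finally, Eq. (8) implies J1, and it follows from J1 and J2 by Theorem 3.1. ∎

*Remark 1* For fixed $\beta_0$, conditions (8) and (9) are jointly convex in $\beta$ and the vectors $a$. These vectors have a statistical meaning. Suppose that $\beta\cdot f(\pi)=(g(\pi)-\beta_0)l(\pi)=s>0$ for some $\pi\in\mathcal S_0$. The case of equality in AM–GM then forces $p_i(\pi)=1/a_i$ for every $i$. So the single number $s$ determines all the fitted densities of such a $\pi$.

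*Remark 2* Finitely many values of $s$ give an approximate certificate. Let $0\le\gamma\le1$, $0<\kappa\le k_i\le1$, $\beta_0\ge0$ and $0<\varepsilon<1$. Suppose that $\beta\in B$ satisfies Eq. (8), and Eq. (9) for the values $s=e^{-h\sqrt\varepsilon}$, with $h$ an integer and $0\le h\le\varepsilon^{-1/2}\log(1/(\varepsilon\kappa^r))$. Then $U\le\beta_0+\varepsilon$.

Indeed, by Lemma A.1 it suffices to show that $\beta\cdot f\ge(g-\beta_0-\varepsilon)l$ at each finitely supported $\pi\in\mathcal S_0$. If $g(\pi)\le\beta_0+\varepsilon$, this follows from Lemma 3.1 and Eq. (8). Otherwise $F=(g(\pi)-\beta_0)l(\pi)$ lies in $[\varepsilon\kappa^r,1]$, so one of the given values is $s=Fe^\tau$ with $0\le\tau\le\sqrt\varepsilon$. Then Eq. (6) gives

$$\beta\cdot f(\pi)\ge Fe^\tau(1-\tau)\ge F(1-\varepsilon)\ge F-\varepsilon l(\pi).$$

We turn to computation. A *finite problem* is a problem in the linear case with $\mathcal Y$ finite, specified by rational numbers $k_i(y)>0$, $\gamma(y)\in[0,1]$ and $z_j(y)$ written in binary. The sizes $r$, $m$ and $|\mathcal Y|$ are all part of the input.

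**Theorem 4.2**

*(i) Given a finite problem and $\varepsilon>0$, one can compute a finitely supported prior in $\Gamma$ whose posterior expectation is at least $U-\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. The same holds if $g$ is replaced by $I_{\mathcal S_1}$, where $\mathcal S_1$ is given by finitely many weak linear inequalities with rational coefficients.*

*(ii) Unless P = NP, no algorithm computes the value of finite problems within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. This is so even when $m=1$ and $\gamma$ is an indicator function.*

*Proof* See Appendices B and C. ∎

Other linear problems can be approximated by finite ones. The likelihood may be exponentially small in $r$, but the error grows only linearly with $r$.

**Proposition 4.1** *In the linear case, let $\pi_0\in\mathcal S$ satisfy $f(\pi_0)\le0$, and let $\kappa,\eta\in(0,1]$. Let $\hat k_i,\hat\gamma,\hat z_j$ be constant on each set of a Borel partition of $\mathcal Y$ into $N$ sets. Suppose that $k_i,\hat k_i$ take values in $[\kappa,1]$, that $\gamma,\hat\gamma$ take values in $[0,1]$, and that*

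$$|\hat k_i-k_i|\le\eta,\qquad|\hat\gamma-\gamma|\le\eta,\qquad0\le\hat z_j-z_j\le\eta|f_j(\pi_0)|.$$

*Then the value $\hat U$ of the problem defined by $\hat k_i,\hat\gamma,\hat z_j$, which is a problem on $N$ points, satisfies $|U-\hat U|\le3r\eta/\kappa$.*

*Proof* In both problems it suffices to consider finitely supported priors whose atoms are finitely supported. Any such prior in $\hat\Gamma$ is in $\Gamma$, because $z\le\hat z$. Conversely, $\hat\pi=(1-\eta)\pi+\eta\pi_0$ satisfies $\hat f(\hat\pi)\le(1-\eta)f(\pi)$, so the map $\pi\mapsto\hat\pi$ carries priors in $\Gamma$ into $\hat\Gamma$.

In either passage, at each atom, the functional changes by at most $2\eta$ and the log-likelihood changes by an amount $\psi$ with $|\psi|\le2r\eta/\kappa$. Tilt the posterior by $e^{\tau\psi}$, $0\le\tau\le1$. The derivative in $\tau$ of the expectation of a $[0,1]$-valued function is its covariance with $\psi$, which is at most $r\eta/\kappa$ in absolute value. The total change is thus at most $2\eta+r\eta/\kappa\le3r\eta/\kappa$. ∎

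For instance, let $\mathcal Y=[0,1]^n$ with $n$ fixed. Suppose in addition that $k_i,\gamma,z_j$ have Lipschitz constant $D\ge1$, and that $f_j(\pi_0)\le-\sigma$ for all $j$, where $0<\sigma\le1$. Then error $\varepsilon\le1$ is achieved with $N=O\big((rD/(\kappa\sigma\varepsilon))^n\big)$. Constraints that are already step functions need no slack.

## 5 Examples

*Example 1* ($\mathcal Y$ finite). We show that point masses do not suffice in Eq. (8), and that extremal priors can require mixing distributions with $r$ atoms.

Let $r\ge2$ and $\mathcal Y=\{0,1,\dots,r\}$. An observation is uniform on $\{1,\dots,r\}$ if $y=0$, and equals $y$ otherwise. For the sample $x_i=i$ we have, after rescaling, $k_i(0)=1$ and $k_i(y)=rI(y=i)$ for $y\ge1$. Let $\gamma(y)=I(y\ne0)$ and $z=\gamma-\alpha$, with $0<\alpha<1$, so that $\mathcal S_0=\mathcal S$. Since $\sum_ip_i=r$, we have $l\le1$, with equality exactly when $\pi$ gives equal masses to $1,\dots,r$.

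The pair $(\beta_0,\beta)=(\alpha,1)$ satisfies Eq. (9) with $a=(1,\dots,1)$, and it satisfies Eq. (8) at all point masses. Nevertheless $U>\alpha$. To see this, take the prior with $\int g\,dq=\alpha$ supported on the uniform law on $\{1,\dots,r\}$ and on $(1-u)\delta_0+u\delta_1$, where $0<u<\alpha$. The first atom has the larger likelihood, so conditioning increases the expectation of $g$.

The supremum is attained, because $\Gamma$ is compact and the posterior expectation is continuous on it. An optimal prior charges $\{g\le\alpha\}$, where $l>0$, and so it must also charge $\{g>U\}$. On the latter set, equalizing the masses of $1,\dots,r$ preserves $f$ and $g$, and strictly increases $l$ unless these masses were already equal. Hence every optimal prior charges mixing distributions with at least $r$ atoms.

For an explicit solution take $r=2$, $\alpha=7/11$ and $(\beta_0,\beta)=(2/3,11/12)$. Condition (9) holds with $a=(1,1,1)$. On the edge joining $\delta_1$ and $\delta_2$, Eq. (8) reads $l\le1$. On the other two edges it reads

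$$\frac{11u-7}{12}-\Big(u-\frac23\Big)(1-u^2)=\Big(u-\frac12\Big)^2\Big(u+\frac13\Big)\ge0.$$

Thus $U\le2/3$. Equality is achieved by the prior with mass $3/11$ at $(\delta_1+\delta_2)/2$ and $8/11$ at $(\delta_0+\delta_1)/2$.

*Example 2* ($\mathcal Y$ not compact). In Example 2 of Betrò et al. (2006), the mixing distribution lives on the positive integers, the kernel is a mixture of exponential densities, $g=I_{\{\delta_1\}}$, and

$$f_1(\pi)=\int y\,\pi(dy)-\alpha_1,\qquad f_2(\pi)=\alpha_2-\pi(\{2,3\}),$$

with the sign of $\alpha_2$ reversed. The program is solved there for $r=1$, when the likelihood is affine.

Let $\mathcal S$ consist of the laws with finite mean, and let $0\le\alpha_2<\min(1,\alpha_1-1)$, so that both constraints can hold strictly. We use the cells $\mathcal S$ and $\{\delta_1\}$. For $\beta_0\ge0$, J2 is void on the first cell. Hence, for every $r$, $U$ is the least $\beta_0\ge0$ for which some $\beta\in\mathbb R^2_+$ satisfies

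$$\beta\cdot f(\delta_1)\ge(1-\beta_0)l(\delta_1),\qquad \beta\cdot f(\pi)+\beta_0l(\pi)\ge0\quad\text{for all }\pi=u\delta_y+(1-u)\delta_{y'}.$$

This is an LSIP problem in three variables, whose constraints are indexed by two integers and one real number.

## Appendix A

The following lemma combines the linearization of posterior ratios (Lavine 1991) with facial reduction. We include a proof for completeness.

**Lemma A.1** *For $\beta_0\in\mathbb R$, we have $U\le\beta_0$ if, and only if, some $\beta\in B$ satisfies $\beta\cdot f\ge(g-\beta_0)l$ on $\mathcal S_0$.*

*Proof* Put $F=(g-\beta_0)l$. By Richter's theorem, $U\le\beta_0$ means that $\int F\,dq\le0$ for every finitely supported $q\in\Gamma$. Priors with $\int l\,dq=0$ satisfy this trivially.

Suppose that $\beta$ exists, let $q$ be such a prior, and put $v=-\int f\,dq\ge0$. Apply Eq. (7) to the identity

$$\sum_\pi q(\{\pi\})f(\pi)+\sum_jv_je_j=0.$$

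It shows that the atoms of $q$ lie in $\mathcal S_0$, and that $e_j\in\Lambda$ whenever $v_j>0$. Hence $\int F\,dq\le-\beta\cdot v\le0$.

Conversely, let $U\le\beta_0$. For $v\in\Lambda$ define

$$\phi(v)=\sup\Big\{\int F\,d\mu:\ \mu\ge0\text{ finitely supported on }\mathcal S,\ \int f\,d\mu\le v\Big\}.$$

Then $\phi>-\infty$, $\phi(0)=0$, and $\phi$ is superadditive and positively homogeneous. It is finite, since $\phi(v)+\phi(-v)\le0$. By the Hahn–Banach theorem there is $\beta\in\mathbb R^m$ with $\beta\cdot v\ge\phi(v)$ on $\Lambda$. Taking $\mu=0$ gives $\beta_j\ge0$ when $e_j\in\Lambda$. Taking $\mu=\delta_\pi$ gives $\beta\cdot f(\pi)\ge F(\pi)$ for $\pi\in\mathcal S_0$. ∎

## Appendix B

*Proof of Theorem 4.2(i).* We discretize the edges of the simplex (Step 1) and the levels of the likelihood (Step 2). We then combine them in a linear system (Step 3), using the usual homogenization of a union of polytopes (Balas 1998).

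Rescale the kernel so that $\kappa\le k_i\le1$, where $\kappa>0$ is its least value. We may assume that $1/\varepsilon$ is an integer. Put $\delta=\varepsilon/2$ and $\theta=1+\delta/(2r+2)$, so that $\theta^{r+1}\le1+\delta$. Let $H$ be the least integer with $\theta^{-H}\le\kappa(\theta-1)$. It is polynomial in the input length and $1/\varepsilon$.

**Step 1** *Edges.* Let $\mathcal E$ be the set of measures $u\delta_y+(1-u)\delta_{y'}$ with $u$ in the grid

$$\{0,1\}\cup\{\theta^{-h}/2,\ 1-\theta^{-h}/2:0\le h\le H\}.$$

On each interval of the grid, every $p_i$ varies by a factor of at most $\theta$. On the inner intervals this is true of both $u$ and $1-u$. On the two outer intervals, $p_i$ changes by at most $\kappa(\theta-1)$.

Thus every $\pi$ with at most two atoms is a convex combination $w_1\pi_1+w_2\pi_2$ of elements of $\mathcal E$ with $|l(\pi_j)-l(\pi)|\le\delta l(\pi)$. For $0\le t\le1$ we have $|g-t|\le1$, and so

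$$\sum_jw_j(g(\pi_j)-t)\,l(\pi_j)\ge(g(\pi)-t-\delta)\,l(\pi).\tag{10}$$

**Step 2** *Levels.* Let $\lambda$ be the piecewise linear interpolant of $\log_\theta$ at the points $\theta^{-h}$, $0\le h\le H$. On $[\kappa,1]$ it is the minimum of $H$ rational affine functions, and $\log_\theta p-1\le\lambda(p)\le\log_\theta p$. Define

$$Q_h=\Big\{\pi:\sum_i\lambda(p_i(\pi))\ge-h\Big\},\qquad h=0,\dots,rH.$$

Then $l\ge\theta^{-h}$ on $Q_h$. Conversely, each $\pi$ belongs to $Q_h$ for $h=\lceil-\sum_i\lambda(p_i(\pi))\rceil$, and for this $h$

$$\theta^{-h}\ge\theta^{-r-1}l(\pi)\ge(1-\delta)\,l(\pi).\tag{11}$$

The cone generated by $Q_h$ has a linear description of polynomial size. A measure $\nu\ge0$ belongs to it exactly when there are $\xi_1,\dots,\xi_r$ with $\sum_i\xi_i\ge-h\nu(\mathcal Y)$ and $\xi_i\le b\int k_i\,d\nu+b'\nu(\mathcal Y)$ for each affine piece $bp+b'$ of $\lambda$.

**Step 3** *The linear system.* Fix $0<t<1$. The unknowns are weights $w_\pi\ge0$ for $\pi\in\mathcal E$, and measures $\nu_h$ in the cone generated by $Q_h$ with $\int(\gamma-t)\,d\nu_h\ge0$. We require that $\bar\nu=\sum w_\pi\pi+\sum\nu_h$ be a probability measure with $\int z\,d\bar\nu\le0$, and that

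$$\sum_{\pi\in\mathcal E}w_\pi(g(\pi)-t)\,l(\pi)+\sum_h\theta^{-h}\int(\gamma-t)\,d\nu_h\ge0.\tag{12}$$

A solution defines a prior, with mass $w_\pi$ at $\pi$ and mass $\nu_h(\mathcal Y)$ at $\nu_h/\nu_h(\mathcal Y)$ for each nonzero $\nu_h$. This prior belongs to $\Gamma$. Since $l\ge\theta^{-h}$ on $Q_h$, its posterior expectation is at least $t$.

Conversely, the system is solvable if $U>t+\delta$. Take a finitely supported $q\in\Gamma$ with $\int(g-t-\delta)l\,dq\ge0$. Apply Lemma 3.1, with $G=g-t-\delta$, to each atom where $G\le0$. This preserves the mean measure of $q$ and does not decrease the integral. Each atom now has at most two support points or satisfies $g>t+\delta$.

Distribute the atoms of the first kind over $\mathcal E$ as in Step 1. Add each remaining atom, multiplied by its mass, to the $\nu_h$ specified in Step 2. By Eqs. (10) and (11), an atom $\pi$ of mass $w$ contributes at least $w(g(\pi)-t-\delta)l(\pi)$ to the left-hand side of Eq. (12). So Eq. (12) holds.

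**Step 4** *Conclusion.* Solve the system for $t=\delta,2\delta,\dots,1-\delta$. Its dimensions and the lengths of its coefficients are polynomial, so this takes polynomial time by linear programming (Schrijver 1986). Return the prior for the largest solvable value $t^*$. If there is none, put $t^*=0$ and return any $\delta_\pi$ with $f(\pi)\le0$. By Step 3 and the bound $U\le1$, we have $U\le t^*+2\delta=t^*+\varepsilon$.

For $g=I_{\mathcal S_1}$, use the cones generated by $Q_h\cap\mathcal S_1$. Replace $\gamma$ by 1 in the terms containing $\nu_h$, and replace $g$ by its minorant 0 in the first sum of Eq. (12). A solution again gives a posterior expectation of at least $t$. In the converse, assign the atoms in $\mathcal S_1$ to the $\nu_h$, and split the others by Lemma 3.1 with $G=-t-\delta$. The estimates are unchanged. ∎

## Appendix C

*Proof of Theorem 4.2(ii).* We reduce from Subset Sum, which is NP-complete (Garey and Johnson 1979): given positive integers $c_1,\dots,c_n,b$, decide whether $\sum c_it_i=b$ for some $t\in\{0,1\}^n$.

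**Step 1** *The value $U$ determines the maximum of a ratio.* Let $\mathcal Y'$ be a finite set on which $1/2\le k_i\le3/2$ and the scalar function $z$ is at least 1. Put

$$M=\max_{\mathcal P(\mathcal Y')}l/f\le(3/2)^r.$$

Add a point 0 with $k_i(0)=1/2$ and $z(0)=-2^{-r}\omega$, where $\omega>0$, and let $\gamma=I_{\mathcal Y'}$. After division by $2r$, the $k_i$ are values of a kernel on $r+1$ outcomes.

For $\pi=(1-u)\delta_0+u\pi'$, with $\pi'\in\mathcal P(\mathcal Y')$, we have $2^{-r}\le l(\pi)\le l(\pi')$. Hence

$$g(\pi)l(\pi)\le uMf(\pi')\le M\big(f(\pi)+2^{-r}\omega\big),$$

so that $U\le\omega M$. If $\pi'$ attains $M$, the prior with masses proportional to $f(\pi')$ at $\delta_0$ and $2^{-r}\omega$ at $\pi'$ is in $\Gamma$. Its posterior expectation is $\omega M/(1+\omega M)$. Therefore

$$0\le M-U/\omega\le\omega M^2\le3^r\omega.$$

With $\omega=3^{-r}\tau$, knowing $U$ within $\omega\tau$ gives $M$ within $2\tau$.

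**Step 2** *A quadratic function encodes Subset Sum.* This step is a variant of the construction of Matsui (1996). Take $D=n(n+1)$ nonnegative variables $t_i,\bar t_i$ ($i\le n$) and $t_{ij},\bar t_{ij}$ ($j<i\le n$). Let $\Delta$ be the simplex on which their sum is at most $D$. Denote by $d_1,\dots,d_R$ the affine functions

$$t_i+\bar t_i-1,\qquad t_{ij}-\bar t_{ij}-t_i-t_j+1,\qquad\sum_ic_it_i-b.$$

Put $A=1+\sum c_i$, $\zeta=16^{-n-1}/A$, $T=(4^nD+1)/\zeta$, and

$$v=\sum_i4^it_i,\qquad w=\sum_i16^it_i+2\sum_{j<i}4^{i+j}t_{ij},\qquad\Psi=w-v^2+T^2\sum_hd_h^2.$$

If the instance has a solution $t$, set $\bar t_i=1-t_i$, $t_{ij}=t_it_j$ and $\bar t_{ij}=\bar t_i\bar t_j$. This is a point of $\Delta$ with $\Psi=0$. We claim that otherwise $\Psi\ge1/A$ on $\Delta$.

If some $|d_h|>\zeta$, then $\Psi\ge1$, because $w\ge0$ and $0\le v\le4^nD$. If not, divide all $t_i,t_{ij}$ by $1+\zeta$, and mark the resulting quantities with primes. Then $0\le t_i'\le1$ and $t_{ij}'\ge\max(0,t_i'+t_j'-1)$, so that

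$$t_{ij}'-t_i't_j'\ge-\min\{t_i't_j',(1-t_i')(1-t_j')\}\ge-t_i'(1-t_i').$$

Since $2\sum_{j<i}4^j\le\frac23 4^i$, it follows that

$$w'-v'^2\ge\frac13\sum_i16^it_i'(1-t_i').$$

Also $|\sum c_it_i'-b|\le\zeta A\le1/2$. Rounding the $t_i'$ does not give a solution, so some $t_i'$ is at distance at least $1/(2A)$ from $\{0,1\}$. Hence $w'-v'^2\ge4/(3A)$. Finally, $w\ge w'$ and $v^2-v'^2\le3\zeta v'^2\le1/(3A)$, because $v'\le4^{n+1}/3$. This proves the claim.

**Step 3** *A likelihood encodes the quadratic function.* Identify $\Delta$ with $\mathcal P(\mathcal Y')$, where $\mathcal Y'$ is its set of $D+1$ vertices. Every affine function is then the integral of its values at the vertices.

Let $r=2R+2$, and let $\phi_1,\dots,\phi_r$ be the functions $v,v,\pm Td_1,\dots,\pm Td_R$. Let $W\ge1$ be the least integer bounding $w$ and all $|\phi_i|$ at the vertices. Define

$$\rho=\frac1{4A(rW)^3},\qquad p_i=1+\rho\phi_i,\qquad f=1+2\rho v+\rho^2w.$$

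Then $1/2\le p_i\le3/2$ and $1\le f\le3/2$. The first two elementary symmetric functions of the $\phi_i$ are $2v$ and $v^2-T^2\sum d_h^2$. Expanding the product $l$, we obtain

$$|l-f+\rho^2\Psi|\le\sum_{j\ge3}\frac{(rW\rho)^j}{j!}\le(rW\rho)^3=\frac{\rho^2}{4A}.$$

By Step 2, $M\ge1-\rho^2/(4A)$ if the instance has a solution, and $M\le1-\rho^2/(2A)$ if it has none. Step 1, with $\tau=\rho^2/(20A)$, distinguishes the two cases. All the numbers used, including the accuracy $\omega\tau$, have polynomial length. ∎
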